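# Error Probabilities and the Limits of Dimension Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the probability of misjudging a manifold's dimension $m$ can be in the noiseless, twice differentiable model of Bickel and Yan (2008). Suppose first that the latent variable has compact support. The averaged Levina–Bickel estimate with $3\le k=o(n/\log n)$ neighbors then never has error probability exponentially small in $n$. At every such distribution with $m\ge2$, the best error probability of a consistent rule is $n^{-(2/(m-1)+o(1))n}$. For rules that see only the $k\to\infty$ nearest neighbors of an interior point it is $n^{-(2/(m-1)+o(1))k}$. A uniform version closes the gap in the exponent between the minimax bounds of Kim, Rinaldo and Wasserman (2019). Without compact support, one rule beats every exponential rate, but no specified faster rate can be guaranteed.

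*AMS subject classification.* Primary 62G20; secondary 60F10, 62C20.
*Keywords and phrases.* Dimension estimation, nearest neighbors, large deviations, lower bounds, minimax rate.

## 1 Introduction

In 2005, Levina and Bickel proposed estimating the dimension of a data set from ratios of nearest neighbor distances. Bickel and Yan (2008) studied the fluctuations of this estimate and pointed out a shortcoming of such results. When the dimension is an integer, what matters is the probability of getting it wrong. They conjectured that this probability is exponentially small in the number $k$ of neighbors for local estimation. They also suggested that it is exponentially small in the sample size $n$ for global estimation.

We determine how far one can go in this direction. Table 1 gives the answers in a case where all our hypotheses hold.

Table 1. Probability of a wrong integer for the uniform law on a flat $m$-torus, with $m\ge2$, $k\to\infty$ and $k\le n/\log^6n$.

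| Rule | Error probability |
|---|---|
| Local Levina–Bickel estimate | $e^{-(I_m+o(1))k}$, $I_m>0$ |
| Average of the local estimates | $n^{-(1+o(1))k}$ |
| Median of the local estimates | at most $e^{-cn}$ |
| Best rule using $k$ neighbors of one point | $n^{-(2/(m-1)+o(1))k}$ |
| Best rule using the whole sample | $n^{-(2/(m-1)+o(1))n}$ |

Here "best" is among rules consistent on the compactly supported model of Section 2. The last two rows are the main result. Each observation used is worth a factor of about $n^{-2/(m-1)}$, and no consistent rule improves this exponent at even one distribution of that model.

Section 2 gives the model and reviews earlier work. Section 3 describes a rule that attains the bound. Section 4 contains the theorems and proofs.

## 2 Large Deviation Issues in Dimension Estimation

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with $d$ fixed. The model $\mathcal P_m$ of Bickel and Yan consists of the laws of $T(U)$, where

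a) $T:\mathbb R^m\to\mathbb R^d$ is $C^2$ with bounded second derivatives, and its derivative $\dot T$ has rank $m$ everywhere;

b) $U$ has a $C^2$ density $f$.

We write $\mathcal P_m^c$ when $f$ has compact support. A point $x_0=T(u_0)$ with $f(u_0)>0$ is called *interior*.

Balls $B(x,r)$ are closed. The constants $c,C>0$ may depend on the distribution or class under discussion, but not on $n$ or $k$. For $P\in\mathcal P_m^c$, the support of $f$ is covered by finitely many balls on which $T$ is bi-Lipschitz. Hence, for all $x$, all $r>0$ and each fixed interior $x_0$,
$$P(B(x,r))\le Cr^m,\qquad P(B(x_0,r))\ge\min(1,cr^m).\tag{2.1}$$

We call $P$ *regular* if it has a positive continuous density on a compact $m$-dimensional $C^2$ submanifold without boundary. Then (2.1) holds uniformly for $x_0$ in the support. The uniform law on a flat torus is regular. It also belongs to $\mathcal P_m^c$: take $T$ periodic and $f$ with constant periodization.

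Let $R_l(x)$ be the distance from $x$ to its $l$-th nearest observation, omitting $x$ itself. The local and global Levina–Bickel estimates are
$$\hat m_k(x)=\Big[\frac1{k-1}\sum_{l<k}\log\frac{R_k(x)}{R_l(x)}\Big]^{-1},\qquad \hat m_k=\frac1n\sum_{i=1}^n\hat m_k(X_i).$$

Normal approximation for fixed $k$ is treated by Chatterjee (2008) and Penrose and Yukich (2013). Farahmand, Szepesvári and Audibert (2007) obtained error bounds of the form $\exp(-cn/k^2)$ by aggregating related local estimates. Koltchinskii (2000) obtained exponential rates in a model with additive noise.

The strongest results we know of for noiseless data are those of Kim, Rinaldo and Wasserman (2019). They consider bounded manifolds with reach bounded below and density bounded above. For deciding between dimensions $j<m$, they place the minimax error probability between
$$c^n\,n^{-2(m-j)n}\qquad\text{and}\qquad C^n\,n^{-(m-j)n/j}.\tag{2.2}$$
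We show that the correct power is $n^{-2(m-j)n/j}$. This improves the upper bound for every $j$ and the lower bound for every $j\ge2$. A minimax lower bound does not control the error at a fixed distribution, which is the setting of Bickel and Yan, so we treat that question as well.

Several of our tools come from elsewhere. Deriving a lower bound from consistency by a change of measure goes back to Bahadur (1960). Here the competing laws are mutually singular, so we first mix over random manifolds. Bump functions and entropy bounds were used by Arias-Castro, Donoho, Huo and Tovey (2005) to count the random points through which a smooth curve or surface can pass. Genovese et al. (2012) use entropy bounds for manifolds. Our packing argument for neighbor balls is of the kind used for sphere-of-influence graphs (Guibas, Pach and Sharir, 1994). The analysis of the rule in Section 3 uses sample compression (Littlestone and Warmuth, 1986).

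## 3 Estimation by Covering

Fix $x_0$ and $k=k_n\le n$. Let $\mathbf Y$ list, in order of index, the $k$ observations nearest to $x_0$, with ties broken by index. A *$k$-rule* is a measurable integer-valued function of $\mathbf Y$, which may depend on $n$. When $k=n$ every estimate of the integer dimension is a $k$-rule, and $x_0$ plays no role.

A sample from a $j$-manifold has spacing about $n^{-1/j}$, and on that scale it is flat to within about $n^{-2/j}$. The following rule tests both properties. Put
$$L=\log n,\qquad \rho_j=(L^4/n)^{1/j},\qquad h_j=L\rho_j^2,\qquad N=\lfloor k/\sqrt{\log k}\rfloor .$$
Any entries $y_0,\dots,y_j$ of $\mathbf Y$, with repetitions allowed, determine a *$j$-plate*
$$\{x:\ |x-y_0|\le\rho_j,\ \operatorname{dist}(x,\operatorname{aff}(y_0,\dots,y_j))\le h_j\}.$$

Choose $N$ such plates greedily, each covering as many still uncovered entries of $\mathbf Y$ as possible. For a fixed $\epsilon\in[0,1)$, *accept* $j$ if at most $\epsilon k$ entries remain uncovered. Let $m^*_\epsilon$ be the least accepted $j\in\{1,\dots,d-1\}$, or $d$ if there is none.

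The rule uses no bounds on curvature or density. Given $\mathbf Y$, it takes a number of operations polynomial in $k$ for fixed $d$.

## 4 Some Results on Error Probabilities

We begin with the Levina–Bickel estimate.

**THEOREM 4.1.** *There is $k_0=k_0(m,d)$ such that the following hold.*

*(i) If $P$ is regular or belongs to $\mathcal P_m^c$, $t>0$ is fixed and $3\le k=o(n)$, then for large $n$*
$$P(\hat m_k>t)\ge c^k\,n^{-(k-2)}.$$

*(ii) If $P$ is regular and $k_0\le k\le n/\log^6n$, then*
$$\log P(|\hat m_k-m|\ge\tfrac12)\sim-(k-2)\log n .$$

*(iii) If $P$ is regular and $k_0\le k=o(n)$, then for large $n$ the median of the $\hat m_k(X_i)$ differs from $m$ by $\frac12$ or more with probability at most $e^{-cn}$.*

We need two preliminaries. Write $F_x(r)=P(B(x,r))$.

**LEMMA 4.1.** *Let $P$ be regular or in $\mathcal P_m^c$. There are $r_0\in(0,1]$, $\kappa>0$ and a set $D$ with $P(D)>0$ such that every $F_x$ is continuous on $[0,r_0]$ and*
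$$\frac{\log F_x(r)-\log F_x(r')}{\log r-\log r'}\ge\kappa\qquad(x\in D,\ 0<r'<r\le r_0).\tag{4.1}$$
*If $P$ is regular and $\eta>0$, we can choose $r_0$ so that this ratio lies in $[(1-\eta)m,(1+\eta)m]$ for all $x$ in the support.*

PROOF. In the regular case, work in finitely many charts. Where $|T(u)-x|\le r_0$, the Hessian of $|T(u)-x|^2$ is $2\dot T^\top\dot T+O(r_0)$. For small $r_0$ this is positive definite on the relevant compact set of $u$. The corresponding level sets are therefore null, which gives continuity.

Let $x=T(u)$ with $f(u)>0$. For a unit vector $e$, the function $t\mapsto|T(u+te)-x|$ has derivative $|\dot T(u)e|(1+O(t))$. By polar coordinates, the contribution to $F_x$ of a small neighborhood of $u$ has derivative
$$(1+o(1))\,r^{m-1}f(u)\int_{S^{m-1}}|\dot T(u)e|^{-m}\,de\qquad(r\to0),$$
locally uniformly in $u$. All other contributions are nondecreasing, and $F_x(r)\le Cr^m$. Integrating $dF_x/F_x$ gives (4.1), with $D$ the image of a small closed ball on which $f>0$.

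For regular $P$ there are no other contributions at small radii, so $rF_x'(r)/F_x(r)\to m$ uniformly. □

Let $B_i=B(X_i,R_k(X_i))$. When its radius is at most $r_0$, put
$$\zeta_i=(k-1)\Big/\sum_{l<k}\log\frac{F_{X_i}(R_k(X_i))}{F_{X_i}(R_l(X_i))}.$$
For a Borel set $A$ define
$$I(A)=\{i:R_k(X_i)\le r_0,\ \zeta_i\in A\},\qquad \pi(A)=\Pr\big((k-1)/G\in A\big),$$
where $G\sim\mathrm{Gamma}(k-1,1)$. Let $\nu(A)$ be the largest number of pairwise disjoint balls among the $B_i$, $i\in I(A)$. Integrating the Gamma density gives
$$e^{-(k-1)/y}\,y^{-(k-1)}\le\pi((y,\infty))\le(e/y)^{k-1}.\tag{4.2}$$

**LEMMA 4.2.** *For integers $s\ge1$, and a constant $C_d$ depending only on $d$,*
$$P(\nu(A)\ge s)\le\binom ns\pi(A)^s,\qquad |I(A)|\le C_d\,k\,\nu(A).\tag{4.3}$$

PROOF. Fix $s$ center indices. Fix also disjoint sets $J_1,\dots,J_s$ of $k-1$ further indices, which are to be their $k-1$ nearest neighbors. Condition on all observations outside $\bigcup J_a$.

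If the $s$ balls are disjoint, each radius is the distance from its center to the nearest other conditioned observation. So the conditioning determines the candidate balls. Suppose they are disjoint with radii at most $r_0$. Up to a null set, the $J_a$ are then the neighbor sets exactly when the observations of each $J_a$ fall in the $a$-th ball.

Given this event, those observations are independent with the restricted laws. By continuity of $F_x$, the $s$ values of $\zeta$ are independent copies of $(k-1)/G$. Summing over the $J_a$ and the centers proves the first inequality.

For the second, select a smallest ball $B(x,R)$ of the family, discard all balls meeting it, and repeat. A discarded center $z$ has $R_k(z)\ge\max(R,|z-x|-R)$. The ball $B(x,2R)$ is covered by boundedly many sets of diameter less than $R$, and each contains at most $k$ discarded centers.

Divide the rest of space into boundedly many cones with apex $x$ and angular diameter at most $\pi/8$. If $z$ is the farthest discarded center in a cone and $z'$ is another, then
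$$|z-z'|\le|z-x|-\tfrac12|z'-x|<|z-x|-R\le R_k(z).$$
So each cone also contains at most $k$ discarded centers. □

PROOF OF THEOREM 4.1. (i) Take $A=(tn/\kappa,\infty)$ and $\pi=\pi(A)$. Let $Z$ count the $i\in I(A)$ with $X_i\in D$. For such $i$, (4.1) gives $\hat m_k(X_i)\ge\kappa\zeta_i>tn$. Thus $Z\ge1$ implies $\hat m_k>t$.

The conditioning in Lemma 4.2, with $s=1$, gives
$$\mathbb EZ=n\pi\,P(X_1\in D,\ R_k(X_1)\le r_0)\ge cn\pi .$$
By (4.3), $Z\le C_dk[\mathbf 1(Z\ge1)+(\nu(A)-1)_+]$. By (4.2), $kn\pi\to0$, so
$$\mathbb E(\nu(A)-1)_+\le\sum_{s\ge2}(n\pi)^s/s!\le(n\pi)^2=o(n\pi/k).$$
Hence $P(Z\ge1)\ge cn\pi/k$, and (4.2) proves (i).

(iii) Take $\eta=1/(30m)$ in Lemma 4.1. By (2.1), all radii are at most $r_0$ except with probability $ne^{-cn}$. When they are,
$$(1-\eta)m\zeta_i\le\hat m_k(X_i)\le(1+\eta)m\zeta_i.\tag{4.4}$$
Let $A_0=\{z:|z-1|>\eta\}$. Chernoff's bound gives $\pi(A_0)\le2e^{-c_\eta k}$. Apply (4.3) with $s=\lceil\eta n/(C_dk)\rceil$. For $k\ge k_0$,
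$$P(|I(A_0)|>\eta n)\le\big(2eC_dk\,e^{-c_\eta k}/\eta\big)^s\le e^{-c_\eta ks/2}\le e^{-cn}.\tag{4.5}$$
Together with (4.4), this proves (iii).

(ii) The lower bound follows from (i). For the upper bound, let $E$ be the event that all radii lie in $[n^{-4},r_0]$. Then
$$P(E^c)\le ne^{-cn}+n(Cn^{-3})^k=o(n^{-k}).$$

On $E$ we can improve the packing bound for $A=(y,\infty)$ to
$$|I(A)|\le C(1+k/y)(\log n)\,\nu(A).\tag{4.6}$$
Indeed, by (4.4), each $i\in I(A)$ has $\hat m_k(X_i)>y/2$. It therefore has at most $3k/y$ neighbors within half its radius. Split $I(A)$ into $O(\log n)$ classes, each with radii in some interval $[R,2R]$. In one class, a set of diameter $R/2$ contains at most $1+3k/y$ centers. So each ball meets at most $C(1+k/y)$ balls of its class. A maximal disjoint subfamily of the largest class gives (4.6).

Fix $\delta\in(0,1)$. For $\ell\ge3$ with $y=2^\ell\le n^{1-\delta}$, let $H_\ell$ be the event
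$$|I((y,\infty))|>\eta n/(\ell^2y).$$
On $E\cap H_\ell$, (4.3) and (4.6) give $\nu((y,\infty))\ge s$, where
$$s=\Big\lceil\max\Big\{\frac{\eta n}{C_dk\ell^2y},\ \frac{\eta n}{C\ell^2(y+k)\log n}\Big\}\Big\rceil .$$
The first term gives $en/s\le C'ky^2$ with $C'=C'(m,d)$. The second gives $s\ge\log^2n$ for large $n$. Since $y\ge8$, enlarging $k_0$ yields
$$P(E\cap H_\ell)\le\big(C'ky^2(e/y)^{k-1}\big)^s\le2^{-k\log^2n}.$$
Also, $I((n^{1-\delta},\infty))$ is nonempty with probability at most $n(e/n^{1-\delta})^{k-1}$.

Suppose that $E$ holds, this last set is empty, no $H_\ell$ occurs, and $|I(A_0)|\le\eta n$. Then
$$\frac1n\sum_i|\zeta_i-1|\le\eta+8\eta+2\eta\sum_{\ell\ge3}\ell^{-2}\le10\eta .$$
By (4.4), $|\hat m_k-m|\le12\eta m<\frac12$. The error probability is thus at most $n(e/n^{1-\delta})^{k-1}+o(n^{-k})$. Since $\delta$ is arbitrary, (ii) follows. □

DISCUSSION.

1. Part (i) rules out an exponential rate for $\hat m_k$ whenever $3\le k=o(n/\log n)$. The condition $k^{1+m/4}/n\to0$ of Bickel and Yan implies $k=o(n/\log n)$. The usual bias correction does not help, since $t$ is arbitrary. The cause is a single point whose neighbors are almost equidistant from it.

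2. The local conjecture is easy for regular $P$. Let $x_0$ be in the support, $k\to\infty$ and $k=o(n)$. Then (4.4) at $x_0$ and Cramér's theorem give the first row of Table 1, with $I_m=\log(1+\frac1{2m})-\frac1{2m+1}$. This is the standard calculation for Hill's tail index estimate.

We now state the main result.

**THEOREM 4.2.** *Let $2\le m\le d$ and $1\le k=k_n\le n$. Let $Q\in\mathcal P_m^c$ have $x_0$ as an interior point.*

*(i) Suppose a $k$-rule $\tilde m$ satisfies $P(\tilde m=m-1)\to1$ for every $P\in\mathcal P_{m-1}^c$ having $x_0$ as an interior point. Then for large $n$*
$$Q(\tilde m\ne m)\ge\Big(\frac{c}{n^{2/(m-1)}\log^2n}\Big)^k .$$

*(ii) If $k\to\infty$, the rule $m_0^*$ is consistent at every member of $\bigcup_j\mathcal P_j^c$ having $x_0$ as an interior point, and*
$$\log Q(m_0^*\ne m)\sim-\frac{2}{m-1}\,k\log n .$$

DISCUSSION.

1. Part (i) asks only for consistency, with no uniformity and no rate. It holds at every $Q$, so the exponent admits no superefficiency.

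2. Let $m=2$, and let $Q$ be regular as well. For $k\to\infty$ in the range of Theorem 4.1(ii), the rule $m_0^*$ applied to one neighborhood errs far less often than the average $\hat m_k$ over all $n$ neighborhoods.

For the uniform version, let $\mathcal R_m(M)$, $m<d$, consist of the laws with density at most $M$ on a compact boundaryless $m$-dimensional $C^2$ submanifold of $B(0,M)$ with reach at least $1/M$. The reach condition means that every point at distance less than $1/M$ from the manifold has a unique nearest point on it. Let $\mathcal R_d(M)$ consist of the laws with Lebesgue density at most $M$ on $B(0,M)$.

**THEOREM 4.3.** *Let $M\ge M_0(d)$, $1\le j<m\le d$ and $n\ge2$. Then*
$$\big(c\,n^{-2(m-j)/j}\big)^n\le\inf_{\tilde m}\ \max_{l\in\{j,m\}}\ \sup_{P\in\mathcal R_l(M)}P(\tilde m\ne l)\le\big(C\,n^{-2(m-j)/j}\big)^n .$$
*If $l$ ranges over $\{1,\dots,d\}$, the same bounds hold with $2(m-j)/j$ replaced by $2/(d-1)$.*

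This settles the power of $n$ left open in (2.2). We do not determine how the constants depend on the reach.

Our last theorem concerns the unrestricted model.

**THEOREM 4.4.** *Let $k=n$.*

*(i) For every $m\le d$ and $P\in\mathcal P_m$, we have $n^{-1}\log P(m^*_{1/2}\ne m)\to-\infty$.*

*(ii) Let $2\le m\le d$, let $\tilde m$ be consistent on $\mathcal P^c_{m-1}$, and let $\omega_n\to\infty$. There is $Q\in\mathcal P_m$ with $Q(\tilde m\ne m)\ge e^{-n\omega_n}$ for infinitely many $n$.*

DISCUSSION. Under exactly the assumptions of Bickel and Yan, the speed $n$ that they suggested is thus the largest that can be guaranteed. In the example for (ii), $T$ is linear and $f$ may be unbounded.

The three lower bounds rest on one construction.

**A random submanifold.** Let $1\le j<m$, and let $Q\in\mathcal P_m^c$ have interior point $x_0$. After a translation of $U$ we may take $x_0=T(0)$ and $f(0)>0$. Choose $b\le1/4$ so small that on $[-b,b]^m$ the map $T$ is bi-Lipschitz and $f\ge c$. We also require the image of this cube to lie in a ball $B(x_0,r_1)$ of $Q$-mass at most $\frac12$.

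Let $\phi:\mathbb R^j\to[0,1]$ be smooth, supported in $(-1,1)^j$, and equal to $1$ on $[-\frac12,\frac12]^j$. Let the $\xi_{\ell z}$ be independent and uniform on $[-1,1]^{m-j}$. For positive numbers $a_\ell$ with $\sum a_\ell\le a$, set
$$g(v)=\sum_{\ell\ge1}a_\ell4^{-\ell}\sum_{z\in\mathbb Z^j,\ 0<|z|_\infty\le2^\ell}\xi_{\ell z}\,\phi(2^\ell v-z).$$
At each level at most $2^j$ bumps are nonzero at any point. Hence $g$ is $C^2$ with $\|g\|_{C^2}\le Ca$. It is supported in $(-2,2)^j$, and $g(0)=0$. Fix $a$ so small that $|g|\le b$.

Let $V$ have a fixed smooth density $f_0$ supported in $[-b,b]^j$, with $f_0(0)>0$. Let $P_g$ be the law of $T(V,g(V))$. Then $P_g\in\mathcal P_j^c$ with $x_0$ interior, and (2.1) holds for $P_g$ with exponent $j$, uniformly in $g$. Put
$$\ell_n=\lceil j^{-1}\log_2n\rceil,\qquad \alpha_n=\inf_{\ell\ge\ell_n}2^{\ell-\ell_n}a_\ell .$$

**PROPOSITION 4.1.** *There is $c>0$, not depending on $(a_\ell)$, such that for $n\ge2$, $1\le k\le n$ and every Borel set $S$,*
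$$Q(\mathbf Y\in S)\ge c^k\big(\alpha_nn^{-2/j}\big)^{(m-j)k}\Big[\mathbb E_gP_g(\mathbf Y\in S)-\tfrac14\Big].$$

PROOF. We first bound the density of the values of $g$. Take distinct nonzero $v_1,\dots,v_k\in[-b,b]^j$. Let $\delta_i$ be the sup-norm distance from $v_i$ to the set consisting of $0$ and the other points. Let $e_i$ be the least nonnegative integer with $2^{-\ell_n-e_i}\le\delta_i/2$.

At level $\ell=\ell_n+e_i$, choose a lattice point $z$ nearest to $2^\ell v_i$. Its bump equals $1$ at $v_i$ and vanishes at $0$ and at the other points. In particular $z\ne0$, so the bump occurs in $g$.

Condition on all coefficients except those of these $k$ bumps. The $g(v_i)$ become independent and uniform on cubes of side
$$2a_{\ell_n+e_i}4^{-\ell_n-e_i}\ge\tfrac12\alpha_nn^{-2/j}8^{-e_i}.$$
Consequently $(g(v_1),\dots,g(v_k))$ has a density bounded by
$$\prod_{i=1}^k\big(\tfrac12\alpha_nn^{-2/j}8^{-e_i}\big)^{-(m-j)}.\tag{4.7}$$

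Next let $r=\min\{r_1,K(k/n)^{1/j}\}$. Let $\mathcal G$ be the set of tuples $(T(v_i,w_i))_{i\le k}$ in $B(x_0,r)^k$ with $(v_i,w_i)\in[-b,b]^m$ and $\sum e_i\le K'k$. We claim that for suitable constants $K,K'$,
$$P_g(\mathbf Y\in\mathcal G)\ge\tfrac34\quad\text{for every }g.\tag{4.8}$$

If $r=r_1$, the whole sample lies in $B(x_0,r)$. Otherwise the number of observations in this ball is binomial with mean at least $cK^jk$. For large $K$ it is at least $k$ with probability at least $7/8$.

Let $e_i^*\ge e_i$ be computed from all of $V_1,\dots,V_n$. If $e_i^*>u$, then $V_i$ is within $2^{1-u}n^{-1/j}$ of $0$ or of another $V_l$. Since $f_0$ is bounded,
$$P_g\big(X_i\in B(x_0,r),\ e_i^*>u\big)\le C2^{-uj}\big(n^{-1}+r^j\big).$$
Summing over $u\ge0$ and $i\le n$ shows that $\sum_ie_i^*\mathbf 1(X_i\in B(x_0,r))$ has mean at most $Ck$. Markov's inequality gives (4.8).

Now take a union bound over the indices forming $\mathbf Y$. Using (4.8), (4.7), $f_0\le C$, and $f\ge c$ on the cube, we get
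$$\mathbb E_gP_g(\mathbf Y\in S)-\tfrac14\le\binom nk\mathbb E_gP_g^{\otimes k}(S\cap\mathcal G)\le C^k\big(\alpha_nn^{-2/j}\big)^{-(m-j)k}\binom nkQ^{\otimes k}(S\cap\mathcal G).$$
On the other hand, considering samples with exactly $k$ points in $B(x_0,r)$ gives
$$Q(\mathbf Y\in S)\ge\binom nkQ^{\otimes k}(S\cap\mathcal G)\,\big(1-Q(B(x_0,r))\big)^{n-k}.$$
The last factor is at least $e^{-Ck}$, because $Q(B(x_0,r))\le\min(\frac12,Cr^m)$ and $r^m\le Ck/n$. Combining the two displays proves the proposition. □

PROOF OF THEOREM 4.2. (i) Take $j=m-1$ and $a_\ell=a/(2\ell^2)$. Then $\alpha_n\ge c/\log^2n$, and the law of $g$ does not depend on $n$. Consistency and dominated convergence give $\mathbb E_gP_g(\tilde m=m-1)\to1$. Apply Proposition 4.1 with $S=\{\tilde m=m-1\}$.

(ii) We bound the errors at any $P\in\mathcal P_m^c$, $m\ge1$, with $x_0$ interior. We use the following lemma.

**LEMMA 4.3.** *If a finite set lies within distance $\eta$ of an $m$-dimensional affine space, then it lies within $(m+2)\eta$ of the affine hull of at most $m+1$ of its own points.*

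PROOF. Project the set onto the space. Choose points $y_l$ whose projections form a simplex of maximal volume in the affine hull of all the projections. By Cramer's rule, the projection of any point $x$ of the set has barycentric coordinates with $|\lambda_l|\le1$. Hence $|x-\sum\lambda_ly_l|\le(m+2)\eta$. □

*Overestimation.* We may assume $m<d$. Let $r=(kL^2/n)^{1/m}$. By (2.1) and Chernoff's bound, all entries of $\mathbf Y$ lie in $B(x_0,r)$ except with probability at most $e^{-ckL^2}$.

Subdivide the finitely many bi-Lipschitz charts. The part of the support in $B(x_0,r)$ is then covered by
$$N_0\le C\big(1+(r/\rho_m)^m\big)=C(1+k/L^2)$$
pieces of diameter at most $\rho_m$. By Taylor's theorem, each piece is within $C\rho_m^2$ of an $m$-dimensional affine space. For large $n$, Lemma 4.3 puts all entries of $\mathbf Y$ in one piece into a single $m$-plate.

So $N_0$ plates cover $\mathbf Y$, and each greedy step removes at least a fraction $1/N_0$ of the uncovered entries. After $N$ steps at most $ke^{-N/N_0}$ remain. This is less than $1$ for large $k$, since
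$$N/N_0\ge c\min(k,L^2)/\sqrt{\log k}>\log k.$$
Therefore $P(m_0^*>m)\le e^{-ckL^2}$.

*Underestimation.* Let $j<m$. A $j$-plate is covered by $C(\rho_j/h_j)^j$ balls of radius $2h_j$. By (2.1), a union of $N$ plates has mass at most $q=CN\rho_j^jh_j^{m-j}$.

If $j$ is accepted, some list of $s=(j+1)N$ observations determines plates containing $k'=k-s$ other observations. Condition on the listed observations, and sum over the lists and the sets of $k'$ indices. This gives
$$P(j\text{ is accepted})\le n^s\binom n{k'}q^{k'}\le n^s\big(CL^4h_j^{m-j}\big)^{k'}.\tag{4.9}$$
Since $s=o(k)$ and $h_j=n^{-2/j+o(1)}$, the right side is $n^{-(2(m-j)/j+o(1))k}$. The case $j=m-1$ dominates.

This proves consistency and the upper bound. Part (i) supplies the matching lower bound. □

PROOF OF THEOREM 4.3. For the lower bound, choose $Q\in\mathcal P_m^c\cap\mathcal R_m(M_0)$ with $f(0)>0$, such that $T(\cdot,0)$ maps $[-3,3]^j$ diffeomorphically onto part of a round $j$-sphere. If $m<d$, take $T$ to be inverse stereographic projection onto the unit $m$-sphere. If $m=d$, take $T(v,w)=(v,w+\psi(v))$, where $\psi$ is smooth and compactly supported and its graph over $[-3,3]^j$ is part of a sphere.

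Each $P_g$ then has bounded density on a $C^2$-small perturbation of the $j$-sphere. For small $a$, these perturbations have reach bounded below (Federer, 1959, Theorem 4.19). So $P_g\in\mathcal R_j(M_0)$ if $M_0$ is large.

Take $a_\ell=\frac a3\,2^{-|\ell-\ell_n|}$, for which $\alpha_n=a/3$. An estimate with error at most $\frac12$ on $\mathcal R_j(M)$ has $\mathbb E_gP_g(\tilde m=j)\ge\frac12$. Proposition 4.1 with $k=n$ then gives $Q(\tilde m=j)\ge(cn^{-2(m-j)/j})^n$.

For the upper bound, recall a standard consequence of the reach condition. Within distance $c/M$ of any of its points, the manifold is a graph over its tangent space, with first and second derivatives bounded in terms of $M$ and $d$. So, for some $M'=M'(M,d)$, every $P\in\mathcal R_l(M)$ satisfies $P(B(x,r))\le M'r^l$ and is carried by an *$l$-set*. By this we mean a union of at most $M'$ images of $[0,1]^l$ under maps $T$ with $|T|$, $\|\dot T\|$ and the Lipschitz constant of $\dot T$ at most $M'$.

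Report the least candidate $l$ for which the sample lies in an $l$-set. These events are closed by the Arzelà–Ascoli theorem, and the rule never overestimates.

By Kolmogorov and Tikhomirov (1959), the above maps of $[0,1]^j$ have an $h$-net in the uniform norm of size at most $\exp(Ch^{-j/2})$. Take $h=n^{-2/j}$. Every $j$-set then lies in the $h$-neighborhood of one of $e^{Cn}$ fixed $j$-sets. Each such neighborhood is covered by $Ch^{-j}$ balls of radius $2h$, so it has mass at most $Ch^{m-j}$ under any $P\in\mathcal R_m(M)$. The probability of reporting $j$ is therefore at most $e^{Cn}(Ch^{m-j})^n$, as required.

When all dimensions are allowed, sum over $j$. The pair $(j,m)=(d-1,d)$ gives the largest term and also the lower bound. □

PROOF OF THEOREM 4.4. (i) By cutting off $f$ smoothly, write $P=(1-\eta)P'+\eta P''$ with $P'\in\mathcal P_m^c$ and $\eta>0$ as small as we please. Label each observation by its component. More than $n/4$ come from $P''$ with probability at most $2^n\eta^{n/4}$. Suppose this does not happen.

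If $m<d$, the observations from $P'$ are covered by $N_0\le Cn/L^4$ plates of dimension $m$, as before. Each greedy step removes at least a fraction $1/N_0$ of the excess of the uncovered count over $n/4$. So $m$ is accepted for large $n$.

If some $j<m$ is accepted, its plates contain at least $\lceil n/4\rceil-s$ observations from $P'$ besides the $s$ listed ones. The argument for (4.9), with this value of $k'$, bounds the probability by $n^{-cn}$. Thus
$$\limsup_n\,n^{-1}\log P(m^*_{1/2}\ne m)\le\log2+\tfrac14\log\eta .$$
Let $\eta\to0$.

(ii) Regard $\mathbb R^m$ as a subspace of $\mathbb R^d$. Use the random function $g$ with $j=m-1$ and $a_\ell=a/(2\ell^2)$. Let $W$ have a smooth density supported in $[-1,1]$ and be independent of $V$ and $g$. For $i\ge1$ and $0\le\sigma\le\frac14$, let $P_{g,i,\sigma}$ be the law, given $g$, of
$$(V,\ i+g(V)+\sigma W).$$

Since $P_{g,i,0}\in\mathcal P_{m-1}^c$, dominated convergence lets us choose increasing $n_i$ such that $\omega_{n_i}\ge2i$ and, at sample size $n_i$,
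$$\mathbb E_gP_{g,i,0}(\tilde m\ne m-1)\le2^{-i}.$$

By (4.7), the law of this sample, averaged over $g$, has a Lebesgue density on $\mathbb R^{mn_i}$. Translation is continuous in $L^1$. So for some $\sigma_i\in(0,\frac14]$, the same inequality holds for $P_{g,i,\sigma_i}$ with right side $2^{1-i}$. These bounds are summable. Hence we can fix one $g$ for which $P_{g,i,\sigma_i}(\tilde m=m-1)\ge\frac12$ at sample size $n_i$, for all large $i$.

Put $Q=\sum_i2^{-i}P_{g,i,\sigma_i}$. Its density on $\mathbb R^m$ is a locally finite sum of $C^2$ functions, so $Q\in\mathcal P_m$. All $n_i$ observations come from the $i$-th component with probability $2^{-in_i}$. Therefore, at sample size $n_i$ and for all large $i$,
$$Q(\tilde m\ne m)\ge2^{-in_i-1}\ge e^{-n_i\omega_{n_i}}.\qquad\square$$
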